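# Liveness and Ordinal Delays in Temporal Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

An online stream reasoning algorithm releases the answers at a time point once no future input can change them. We ask when this eventually happens at every time point of every stream, a property we call liveness. A live query need not admit a fixed delay, but it always has an ordinal one. For connected temporal Datalog without rigid predicates or explicit time points, we show that these delays are governed by the maximum number of object arguments of a predicate. With none, live queries have finite delay. With one, liveness is decidable, under unrestricted recursion and over an unbounded domain, and the delays of live queries have supremum exactly $\omega^{\omega^\omega}$. With two or more, liveness is $\Pi^1_1$-complete, and the supremum is the first noncomputable ordinal.

## 1 Introduction

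Monitoring applications evaluate standing queries over data that never stops arriving. When the queries are written as temporal rules, an answer about the present may depend on the future, and the system has to decide how long to wait.

Ronca et al. (2018a) give two algorithms for this task. Their *offline* algorithm waits for a fixed delay that is valid for all streams. Their *online* algorithm waits until the time point is *definitive*, that is, until the data received so far settles its answers. They show that definitiveness is decidable. This does not tell us whether the test will ever succeed, or how long the online algorithm may wait when no fixed delay exists.

**Example 1.** A workshop streams the deliveries and fittings of spare parts. A delivery is audited if an uninterrupted run of fittings of delivered parts leads from it to another delivery, or to a part being fitted twice.

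$$\begin{aligned}
&\mathit{Deliver}(x,t)\to \mathit{Stock}(x,t+1) && \mathit{Stock}(x,t)\to \mathit{Stock}(x,t+1)\\
&\mathit{Fit}(x,t)\to \mathit{Used}(x,t+1) && \mathit{Used}(x,t)\to \mathit{Used}(x,t+1)\\
&\mathit{Deliver}(x,t)\to \mathit{Due}(t) && \mathit{Used}(x,t)\land \mathit{Fit}(x,t)\to \mathit{Due}(t)\\
&\mathit{Stock}(x,t)\land \mathit{Fit}(x,t)\land \mathit{Due}(t+1)\to \mathit{Due}(t) && \mathit{Deliver}(x,t)\land \mathit{Due}(t+1)\to \mathit{Audit}(t)
\end{aligned}$$

If $n$ parts have been delivered by time $\tau$, then $\mathit{Audit}(\tau)$ is settled by time $\tau+n+1$. Delivering $n$ parts and fitting them one by one attains this bound. Thus no fixed delay is valid, yet the online algorithm never blocks.

In Section 3 we introduce two notions that describe this behaviour.

- A query is *live* if, on every stream, every time point eventually becomes definitive.
- Its *ordinal delay* is the rank of the tree of histories on which the online algorithm is still waiting. When finite, it is the least valid delay. In Example 1 it is $\omega$.

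In Section 4 we classify queries by *object arity*, the maximum number of object arguments of a predicate, whether extensional or intensional. All results concern connected queries without rigid predicates or explicit time points.

| Object arity | Liveness | Supremum of the delays of live queries |
|---|---|---|
| $0$ | decidable | $\omega$ |
| $1$ | decidable | $\omega^{\omega^\omega}$ |
| $2$ or more | $\Pi^1_1$-complete | $\omega_1^{\mathrm{CK}}$ |

None of the suprema is attained. The first row follows from standard automata arguments, and the last is proved in Section 4.1.

The middle row is our main result. Unary predicates let a stream supply counters, as in Example 1, and nested counters would suggest the bound $\omega^\omega$. We show in Section 4.2 that the order in which facts are derived can additionally enforce a stack discipline, which adds an exponential. In Section 4.3 we prove the matching upper bound together with decidability.

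All proofs are in the appendix.

## 2 Preliminaries

**Syntax.** We use temporal Datalog (Chomicki and Imieliński 1988) in the notation of Ronca et al. (2018a). Time points are integers, and there are countably infinitely many objects. Predicates are extensional (EDB) or intensional (IDB), and rules are safe and have IDB heads. A query $Q$ consists of a program $\Pi_Q$ and an IDB output predicate $P_Q$.

Throughout, every predicate has exactly one time argument, and all time terms of a rule have the form $t+k$ for a single variable $t$ and integers $k$. Object constants are allowed. A query is *propositional*, *unary* or *binary* if its object arity is at most $0$, $1$ or $2$, respectively.

**Semantics and streams.** We write $Q(D,\tau)$ for the answers at time $\tau$ in the least model of $\Pi_Q\cup D$. A *stream* $S$ is a set of EDB facts at nonnegative times, with finitely many at each time. Its part up to time $T$ is $S_{\le T}$.

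A *history* is a pair $(D,T)$ with $D$ a finite set of EDB facts in $[0,T]$. A *$T$-update* is a finite set of EDB facts after $T$. A time point $\tau\in[0,T]$ is *definitive* for $(D,T)$ if $Q(D,\tau)=Q(D\cup U,\tau)$ for all $T$-updates $U$. This is decidable (Ronca et al. 2018a, Section 4.1). A number $d$ is a *valid delay* if each $\tau$ is definitive for all histories $(D,\tau+d)$.

**Ranks.** A *family* $\mathcal F$ is a nonempty prefix-closed set of finite sequences. For $u\in\mathcal F$ let $\mathcal F_u=\{v\mid uv\in\mathcal F\}$. If $\mathcal F$ has an infinite branch, then $\operatorname{rk}\mathcal F=\infty$, which exceeds all ordinals. Otherwise $\operatorname{rk}\mathcal F=\sup_a(\operatorname{rk}\mathcal F_a+1)$, where $a$ ranges over the one-letter members.

We use two classical facts (Rogers 1967). Well-foundedness of computable families is $\Pi^1_1$-complete. The ranks of the well-founded ones are below, and cofinal in, the first noncomputable ordinal $\omega_1^{\mathrm{CK}}$.

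## 3 Liveness and Ordinal Delay

Call a history $(D,T)$ *$\tau$-pending* if $0\le\tau\le T$ and $\tau$ is not definitive for it. A definitive time point stays definitive as the history grows.

**Definition 1.** Let $\mathcal P_\tau(Q)$ be the family consisting of the empty sequence and all sequences $(S_{\le\tau},\tau),\dots,(S_{\le T},T)$ of $\tau$-pending histories, with $S$ a stream. The *ordinal delay* of $Q$ is
$$\delta(Q)=\sup_{\tau\ge0}\ \operatorname{rk}\mathcal P_\tau(Q).$$
Query $Q$ is *live* if $\delta(Q)\ne\infty$.

Thus $Q$ is live exactly when the online algorithm eventually outputs the answers at every time point of every stream. For finite $d$, we have $\delta(Q)\le d$ exactly when $d$ is a valid delay.

In general, $\delta(Q)$ measures a countdown. It is the least $\alpha$ such that, for each $\tau$, the $\tau$-pending histories can be assigned ordinals below $\alpha$ that decrease at every time step.

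**Example 2.** In Example 1, the number of delivered parts that have not been fitted is such a countdown. It can start arbitrarily high, so the ordinal delay is $\omega$.

## 4 Complexity of Liveness

### 4.1 Binary Queries

Our lower bounds force a stream to follow a protocol for as long as a time point is pending. Rules can detect conflicting facts, but not missing ones. We therefore let a conflict settle the answer at once, and let a missing fact make the answer underivable. The following program $\Pi_0$, with output $G$ and EDB predicate $\mathit{Start}$, provides this mechanism.

$$\begin{aligned}
&\mathit{Start}(t)\to \mathit{Seen}(t+1) && \mathit{Seen}(t)\to \mathit{Seen}(t+1)\\
&\mathit{Seen}(t)\land \mathit{Start}(t)\to \mathit{Stop}(t) && \mathit{Stop}(t)\to \mathit{Stop}(t+1)\\
&\mathit{Stop}(t)\to \mathit{Ok}(t) && \mathit{Step}(t)\land \mathit{Ok}(t+1)\to \mathit{Ok}(t)\\
&\mathit{Init}(t)\land \mathit{Ok}(t+1)\to G(t)
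\end{aligned}$$

**Lemma 1.** *Let $\Pi$ extend $\Pi_0$ by rules that use only the time terms $t,t+1$ and do not mention $\mathit{Ok}$ or $G$. Assume that*

1. *entailment of $\mathit{Stop}(c)$ depends only on the input up to time $c$; and*
2. *for each rule with its head at $t$, the head follows from $\Pi$, the body atoms at $t$, and $\mathit{Stop}(t+1)$.*

*If $\tau$ never becomes definitive on a stream $S$, then $\Pi\cup S$ entails no $\mathit{Stop}$ fact. Moreover, for each $T>\tau$ there is a $T$-update $U$ such that $\Pi\cup S_{\le T}\cup U$ entails $\mathit{Init}(\tau)$ and all $\mathit{Step}(c)$ with $\tau<c\le T$.*

With binary predicates, the protocol can describe the runs of a counter machine that may guess arbitrary numbers.

**Theorem 1.** *Liveness is $\Pi^1_1$-complete, and every live query has ordinal delay below $\omega_1^{\mathrm{CK}}$. Hardness holds already for binary queries, and the delays of live binary queries are cofinal in $\omega_1^{\mathrm{CK}}$.*

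### 4.2 Unary Queries: Lower Bound

In the next construction, every step burns a *fuel* object, which can be burnt only once, and uses a *key*, which can be reused. A step may issue any amount of fuel, and any number of keys of lower level than its own.

**Definition 2.** For $k\ge1$, query $Q_k$ extends $\Pi_0$ with the following rules, for all $1\le\ell\le k$ and $0\le m<m'\le k+1$. The new EDB predicates are $\mathit{New}$, $\mathit{Burn}$, $\mathit{Use}$ and $\mathit{Idle}$.

$$\begin{aligned}
&\mathit{Start}(t)\to \mathit{Init}(t)\qquad \mathit{Start}(t)\to \mathit{Fire}_{k+1}(t)\qquad \mathit{Fire}_\ell(t)\to \mathit{Step}(t)\\
&\mathit{Burn}(x,t)\to \mathit{Old}(x,t+1)\qquad \mathit{Old}(x,t)\to \mathit{Old}(x,t+1)\\
&\mathit{Old}(x,t)\land \mathit{Burn}(x,t)\to \mathit{Stop}(t)\qquad \mathit{Use}(y,t)\land \mathit{Idle}(y,t)\to \mathit{Stop}(t)\\
&\mathit{Fire}_{m'}(t)\land \mathit{New}(x,t)\to \mathit{Has}_m(x,t+1)\qquad \mathit{Has}_m(x,t)\to \mathit{Has}_m(x,t+1)\\
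&\mathit{Has}_\ell(y,t)\land \mathit{Fire}_\ell(t+1)\to \mathit{Free}_\ell(y,t)\\
&\mathit{Has}_\ell(y,t)\land \mathit{Stop}(t+1)\to \mathit{Free}_\ell(y,t)\\
&\mathit{Has}_\ell(y,t)\land \mathit{Idle}(y,t+1)\land \mathit{Free}_\ell(y,t+1)\to \mathit{Free}_\ell(y,t)\\
&\mathit{Has}_0(x,t)\land \mathit{Burn}(x,t)\land \mathit{Use}(y,t)\land \mathit{Free}_\ell(y,t)\to \mathit{Fire}_\ell(t)
\end{aligned}$$

Fuel makes a step depend on an earlier step, whereas reusing a key makes it depend on a later one. Derivations are acyclic, so these dependencies constrain each other. The constraints permit a recursive procedure whose argument is a decreasing ordinal below $\omega^k$, but they exclude infinite runs.

**Theorem 2.** *Each $Q_k$ is a live unary query with $\delta(Q_k)\ge\omega^{\omega^k}$.*

### 4.3 Unary Queries: Upper Bound

We show that a unary query with a sufficiently large delay blocks on a stream of a special form, and that the existence of such a stream is decidable. Call a predicate *global* if it has no object argument, and *local* otherwise.

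**Lemma 2.** *Every unary query can be effectively transformed into one with the same ordinal delay whose output predicate $G$ is global, and whose rules have no constants, at most one object variable, and only the time terms $t,t+1$. Propositional queries remain propositional.*

Fix such a query $Q$, with program $\Pi$. Objects now interact only through global facts, so we can consider them one at a time.

A *trace* $w$ is a set of global facts and local facts about one unnamed object. Its *letter* $w(c)$ is the set of predicates holding at time $c$. A *path* is a trace that satisfies $\Pi$, which is a condition on consecutive letters. We write $w\models g$ if every path containing $w$ contains $g$.

**Definition 3.** A *scenario* $(\tau,T,\Gamma,N)$ consists of

- times $0\le\tau\le T$;
- a finite set $\Gamma$ of global EDB facts at nonnegative times; and
- a set $N$ of global facts that contains $\Gamma$ up to time $T$ and omits $G(\tau)$.

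A *token* $x=(\pi_x,\kappa_x)$ consists of a finite trace $\pi_x$ of local EDB facts at nonnegative times, and a path $\kappa_x$ with global part $N$ that contains $\pi_x$ up to time $T$. It is *blank before $c$* if $\pi_x$ has no fact before $c$.

A *frame* is a scenario together with times $i,j$ such that $\tau\le i<j\le T$.

Intuitively, $\pi_x$ describes an object in a history and an update, while $\kappa_x$ witnesses that the history alone does not entail $G(\tau)$.

We will repeat the interval $[i,j)$. The *gluing* $\langle w_1w_2\dots\rangle$ of a sequence of traces has as its $k$-th *segment* the part of $w_k$ in $[i,j)$, shifted by $(k-1)(j-i)$. The first segment also includes the part of $w_1$ before $i$. If the sequence is finite, the last segment also includes the shifted part of its trace from $j$ onwards.

**Definition 4.** A *route* is an infinite sequence of tokens $y_1y_2\dots$ with $\kappa_{y_k}(j)=\kappa_{y_{k+1}}(i)$ for all $k$. It is *regular* if, for some $\ell\ge0$, the tokens $y_1,\dots,y_\ell$ are blank before $j$ and $y_{\ell+5}=y_{\ell+6}=\cdots$.

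For finite sets $Y\subseteq Y'$ of global facts, write $Y\to_nY'$ if $Y'\setminus Y$ can be listed so that each fact follows from $Y$, the preceding facts, and $\langle\pi_{y_1}\dots\pi_{y_n}\rangle$ for some regular route. The route may depend on the fact.

Regularity ensures that only finitely many objects are needed up to any given time. The next definition describes derivations that travel along the repeated interval.

**Definition 5.** Let $A\subseteq B\subseteq C$ be finite sets of global facts. For $a\in\mathbb Z$, let $W_a^n$ list entries $1,\dots,n$ of the sequence $\dots CCBAA\dots$ in which $B$ has position $a$. The triple $(A,B,C)$ is a *forward sweep* if $\langle W_a^n\rangle\to_n\langle W_{a+1}^n\rangle$ for all $a$ and all $n\ge1$. *Backward sweeps* are defined likewise, using $\dots AABCC\dots$ and $a-1$ in place of $a+1$.

The *closure* of a frame is the least set $Z\supseteq\Gamma$ such that $A\subseteq Z$ implies $C\subseteq Z$ for each sweep $(A,B,C)$. The frame is *blocking* if its closure contains $G(\tau)$.

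**Lemma 3.** *If $Q$ has a blocking frame, then $Q$ is not live.*

**Lemma 4.** *It is decidable whether $Q$ has a blocking frame.*

**Lemma 5.** *One can compute a number $M$ from $Q$ such that $Q$ has a blocking frame whenever $\delta(Q)>\omega^{\omega^{M+2}}$, including when $\delta(Q)=\infty$.*

Lemma 5 is the core of the argument. To repeat an interval, we let old objects repeat their behaviour and replace younger objects by new ones. However, the new objects may acquire the facts they need too late in the derivation. We therefore cut the derivation into bands, and choose the boundary between old and young separately for each band. A Ramsey argument provides enough candidate boundaries.

Together with Theorem 2, these lemmas give our main result.

**Theorem 3.** *Liveness of unary queries is decidable. The ordinal delays of live unary queries are below, and cofinal in, $\omega^{\omega^\omega}$.*

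Without objects, ordinary pumping suffices.

**Proposition 1.** *The ordinal delays of live propositional queries are exactly the natural numbers.*

## 5 Related Work

Definitive time points and valid delays are due to Ronca et al. (2018a). Subsequent work studies windows for forward-propagating queries (Ronca et al. 2018b) and design-time problems for delays and windows (Ronca et al. 2022). For recursive queries, it obtains decidability by fixing the object domain. Liveness differs from the existence of a delay because the waiting time may depend on the stream, and Theorem 3 places no bound on the domain.

Blocking is often excluded syntactically, by restricting propagation towards the past (Zaniolo 2012; Mantenoglou 2026). Cruz-Filipe et al. (2020) instead return hypothetical answers while waiting. Artale et al. (2025) study monadic temporal programs, with the different aim of deciding the data complexity of a query.

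Over a finite alphabet, compactness turns an eventual verdict on every input into a uniform bound (Kupferman and Vardi 2001). Proposition 1 is in this tradition. The connection between unbounded choice, computable ordinals and $\Pi^1_1$ is classical (Apt and Plotkin 1986), and Theorem 1 transfers it to definitive time points.

Unbounded creation of anonymous objects also occurs in $\omega$-Petri nets (Geeraerts et al. 2013), and our routes resemble the paths through transfer graphs used in population control (Bertrand et al. 2019). Our setting has the additional requirement that a derivation moving in both directions of time be acyclic. The ordinal $\omega^{\omega^\omega}$ also arises for lossy channel systems (Chambart and Schnoebelen 2008).

Our proof uses boundary summaries in the style of Shepherdson (1959), the decidability theorem of Büchi (1962), and the Ramsey theory of well-founded trees of Causey and Doebele (2020).

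## 6 Conclusion and Future Work

Online stream reasoning can serve queries that admit no fixed delay. For the class considered here, we have determined the supremum of their ordinal delays at every object arity, and shown that liveness is decidable precisely up to arity one.

Our decision procedure goes through monadic second-order logic, and we leave the exact complexity open. We also leave open what happens with rigid background data, and when only the IDB predicates are required to be unary.

## References

- Apt, K. R., and Plotkin, G. D. 1986. Countable nondeterminism and random assignment. *J. ACM* 33(4).
- Artale, A.; Gnatenko, A.; Ryzhikov, V.; and Zakharyaschev, M. 2025. On deciding the data complexity of answering linear monadic Datalog queries with LTL operators. arXiv:2501.13762.
- Bertrand, N.; Dewaskar, M.; Genest, B.; Gimbert, H.; and Godbole, A. A. 2019. Controlling a population. *Log. Methods Comput. Sci.* 15(3).
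- Büchi, J. R. 1962. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*.
- Causey, R. M., and Doebele, C. 2020. A Ramsey theorem for pairs in trees. *Fund. Math.* 248:147–193.
- Chambart, P., and Schnoebelen, Ph. 2008. The ordinal recursive complexity of lossy channel systems. In *LICS*.
- Chomicki, J., and Imieliński, T. 1988. Temporal deductive databases and infinite objects. In *PODS*.
- Cruz-Filipe, L.; Gaspar, G.; and Nunes, I. 2020. Hypothetical answers to continuous queries over data streams. In *AAAI*.
- Geeraerts, G.; Heußner, A.; Praveen, M.; and Raskin, J.-F. 2013. $\omega$-Petri nets. arXiv:1301.6572.
- Kupferman, O., and Vardi, M. Y. 2001. On bounded specifications. In *LPAR*.
- Mantenoglou, P. 2026. Efficient temporal Datalog materialisation for composite event recognition. arXiv:2605.02488.
- Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.
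- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; Motik, B.; and Horrocks, I. 2018a. Stream reasoning in temporal Datalog. In *AAAI*. arXiv:1711.04013.
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2018b. The window validity problem in rule-based stream reasoning. In *KR*.
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2022. The delay and window size problems in rule-based stream reasoning. *Artif. Intell.* 306.
- Shepherdson, J. C. 1959. The reduction of two-way automata to one-way automata. *IBM J. Res. Dev.* 3(2).
- Zaniolo, C. 2012. Logical foundations of continuous query languages for data streams. In *Datalog 2.0*.

## A Proofs for Section 4.1

**Proof of Lemma 1.** Suppose that $\Pi\cup S$ entails a $\mathit{Stop}$ fact. By persistence and condition 1, $\Pi\cup S_{\le c}$ entails $\mathit{Stop}(c)$ for some $c>\tau$. By induction on derivations, every fact before time $c$ that follows with the help of a $c$-update also follows without it. The only nontrivial case is a rule that reads facts at $c$, and condition 2 covers it. Thus $\tau$ is definitive at $c$, a contradiction.

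For $T>\tau$, choose a $T$-update that makes $G(\tau)$ derivable. By condition 1 it produces no $\mathit{Stop}$ fact up to $T$. Hence the derivation of $G(\tau)$ uses all the stated facts. ∎

**Proof of Theorem 1.** Since definitiveness is decidable, the families $\mathcal P_\tau(Q)$, with letters tagged by $\tau$, together form a family of rank $\delta(Q)$ that is computable uniformly in $Q$. This gives both upper bounds.

For the lower bounds, consider counter machines that start in a state $q_0$ with all counters zero. A transition changes the state and applies one operation to each counter: keep, increment, decrement, test for zero, or guess an arbitrary value.

Given a computable family over $\mathbb N$, we can construct a machine that guesses one letter after another and halts when its sequence leaves the family. Its family of runs is well-founded exactly when the given family is, and has at least the same rank. It therefore suffices to simulate such machines.

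We use EDB predicates $\mathit{Zero}$, $\mathit{Next}$, $\mathit{In}_q$ for each state $q$, and $\mathit{Val}_a$ for each counter $a$. Extend $\Pi_0$ by rules that copy $\mathit{Zero}$ and $\mathit{Next}$ to IDB predicates $\mathit{Nil}$ and $\mathit{Suc}$ and propagate these from $t$ to $t+1$. Add the following rules, in which all atoms have time argument $t$.

$$\begin{aligned}
&\mathit{Nil}(x)\land \mathit{Nil}(y)\to \mathit{Eq}(x,y) && \mathit{Eq}(x,y)\land \mathit{Suc}(x,x')\land \mathit{Suc}(y,y')\to \mathit{Eq}(x',y')\\
&\mathit{Eq}(x,y)\land \mathit{Suc}(y,y')\to \mathit{Lt}(x,y') && \mathit{Lt}(x,y)\land \mathit{Suc}(y,y')\to \mathit{Lt}(x,y')\\
&\mathit{Val}_a(x)\land \mathit{Eq}(x,x)\to V_a(x) && V_a(x)\land V_a(y)\land \mathit{Lt}(x,y)\to \mathit{Stop}\\
&\mathit{Lt}(x,x)\to \mathit{Stop} && \mathit{In}_q\land \mathit{In}_{q'}\to \mathit{Stop}\quad(q\ne q')
\end{aligned}$$
$$\mathit{Start}\land \mathit{In}_{q_0}\land\bigwedge\nolimits_a\big(V_a(x_a)\land \mathit{Nil}(x_a)\big)\to \mathit{Init}$$

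For each transition from $q$ to $q'$, add
$$\mathit{In}_q(t)\land \mathit{In}_{q'}(t+1)\land\bigwedge\nolimits_a\big(V_a(x_a,t)\land V_a(y_a,t+1)\land\theta_a\big)\to \mathit{Step}(t+1).$$
For the five operations, $\theta_a$ is respectively $\mathit{Eq}(x_a,y_a)$, $\mathit{Suc}(x_a,y_a)$, $\mathit{Suc}(y_a,x_a)$, $\mathit{Nil}(x_a)\land\mathit{Nil}(y_a)$, or empty, with time argument $t+1$. Lemma 1 applies to this program.

Suppose that $\tau$ never becomes definitive on $S$. Say that an object has *depth* $n$ if a $\mathit{Suc}$-walk of length $n$ leads to it from a $\mathit{Nil}$ object. No $\mathit{Stop}$ fact is entailed, so each object has at most one depth over the whole stream. For the same reason, at each time there is at most one state, and all $V_a$-objects have the same depth. Since $\mathit{Init}$ and $\mathit{Step}$ do not depend on later input, Lemma 1 shows that the states and depths from $\tau$ onwards form an infinite run.

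Conversely, encode a run using $\mathit{Start}(0)$ and an object $o_n$ for each number $n$. At time $c$, supply the $c$-th configuration and a sufficiently long initial part of the successor relation. No $\mathit{Stop}$ fact follows, so neither does $G(0)$. But the history up to $T$ entails $G(0)$ once $\mathit{Start}(T+1)$ is added. All these histories are therefore $0$-pending.

Hence the query is live exactly when the machine has no infinite run, and its delay is at least the rank of the family of runs. ∎

## B Proofs for Section 4.2

**Proof of Theorem 2.**

*Liveness.* Lemma 1 applies to $Q_k$. Suppose that $\tau$ never becomes definitive on $S$. Then $\mathit{Start}(\tau)$ is the only $\mathit{Start}$ fact in $S$, no object is burnt at two times, and no object is simultaneously used and idle.

For each $T>\tau$, take the update from Lemma 1. Order the entailed $\mathit{Fire}$ facts up to time $T$ by the round of bottom-up evaluation in which they first appear, breaking ties arbitrarily. Let $f_0=\mathit{Fire}_{k+1}(\tau)$. A first derivation of any other fact $f=\mathit{Fire}_\ell(c)$ determines a fuel object $x$ and a key $y$, with the following properties.

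- (a) The facts $\mathit{Has}_0(x,c)$ and $\mathit{Has}_\ell(y,c)$ originate from $\mathit{Fire}$ facts at earlier times that precede $f$ in the order. We call them the *fuel issuer* and *key issuer* of $f$. The key issuer has level above $\ell$.
- (b) If $y$ is used again at a time $c'\in(c,T]$, then some $\mathit{Fire}_\ell(c'')$ with $c<c''\le c'$ precedes $f$. This holds because the derivation of $\mathit{Free}_\ell(y,c)$ can use neither $\mathit{Idle}(y,c')$ nor a $\mathit{Stop}$ fact up to $T$.

The presence of a given fact, its objects and issuers, and the order of two given facts each have finitely many possible values. By diagonalisation, all of them stabilise along some infinite sequence of values of $T$. The limit is a linearly ordered set $\Phi$ of facts that satisfies (a), satisfies (b) for all $c'>c$, and has a fact at every time from $\tau$ onwards.

Let $Z$ consist of the facts in $\Phi$ with finitely many predecessors. Following fuel issuers always leads to $f_0$, so $f_0$ is least and belongs to $Z$. Each fact is the fuel issuer of only finitely many facts, since it issues finitely many objects and each is burnt at most once.

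We claim that $Z$ is infinite. Otherwise, the facts outside $Z$ whose fuel issuer is in $Z$ form a finite nonempty set. Every fact outside $Z$ equals or comes after one of them. The least of them is thus least outside $Z$, and so has finitely many predecessors, a contradiction.

Let $\ell\le k$ be the largest level that occurs infinitely often in $Z$. By (a), the level-$\ell$ facts in $Z$ have finitely many key issuers, and hence finitely many keys. Choose $n$ such that any of these keys used after time $n$ is used infinitely often. Let $f$ be the least level-$\ell$ fact in $Z$ whose time exceeds $n$. Its key is used again, so (b) yields a smaller such fact, a contradiction.

*Delay.* Write a nonzero $\alpha<\omega^k$ as $\omega^{e_1}+\dots+\omega^{e_r}$ with $e_1\ge\dots\ge e_r$. Its *level* is $e_r+1$, and its *initial sums* are the ordinals $\omega^{e_1}+\dots+\omega^{e_a}$ for $1\le a\le r$. Zero has no initial sums. We use the nonzero ordinals below $\omega^k$ as keys, and maintain a stack of fuel objects labelled by such ordinals.

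At time $0$, choose $\beta_0$ with $0<\beta_0<\omega^k$ and push one fuel object with this label. Supply $\mathit{Start}(0)$, and $\mathit{New}$ facts for that object and for the initial sums of $\beta_0$. At each time $c>0$, while the stack is nonempty, proceed as follows.

1. Pop a fuel object $x$, with label $\alpha_c$. The step that pushed $x$ is the *parent* of $c$.
2. Choose $\beta_c<\alpha_c$. If $\beta_c>0$, push any finite number of fresh fuel objects labelled $\beta_c$.
3. Let $w_c$ be the least initial sum of $\alpha_c$ that exceeds $\beta_c$. Supply $\mathit{Burn}(x,c)$, $\mathit{Use}(w_c,c)$, $\mathit{Idle}$ facts for all other keys mentioned earlier, and $\mathit{New}$ facts for the fresh fuel and the initial sums of $\beta_c$.

A resulting history, ending at time $T$, entails no $\mathit{Stop}$ fact and hence not $G(0)$. We show that, after adding $\mathit{Start}(T+1)$, every step $c$ fires at the level of $w_c$. This yields $G(0)$, so the history is $0$-pending.

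Argue by induction in order of decreasing $w_c$, taking later steps first in case of ties. Since $\beta_c<w_c\le\alpha_c$, and $\alpha_c$ is the $\beta$ of the parent, all ancestors of $c$ have already fired. In particular, the fuel of $c$ satisfies $\mathit{Has}_0$.

For any step $a>0$, each initial sum of $\beta_a$ is an initial sum of $\alpha_a$ or has level below that of $w_a$. Going down the chain of ancestors, we conclude that $\mathit{Has}_\ell(w_c,c)$ holds, where $\ell$ is the level of $w_c$.

Finally, $w_c$ is idle until its next use, which has already fired at level $\ell$, or else until $\mathit{Stop}(T+1)$. So $\mathit{Free}_\ell(w_c,c)$ holds, and $c$ fires.

Give a fuel object labelled $1+\xi$ the value $\omega^\xi$, and give the stack the sum of its values from bottom to top. A step can delete the last term $\omega^\xi$, or replace it by $\omega^\eta\cdot n$ for any $\eta<\xi$ and any $n$. It can thus pass from a successor to its predecessor, and from a limit to cofinally many smaller values. By induction, the continuations of the history have rank at least the value of the stack. The initial value can be $\omega^\xi$ for any $\xi<\omega^k$, so $\delta(Q_k)\ge\omega^{\omega^k}$. ∎

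## C Ranks and Colourings

We need two facts about families. The second is a form of the Ramsey theorem of Causey and Doebele (2020); we include a proof of the version we use. A family is *hereditary* if it is closed under subsequences, and $\oplus$ denotes the natural sum of ordinals.

**Lemma 6.** *Label the letters of each $u\in\mathcal F$, in a way that may depend on $u$, so that each letter has finitely many possible labels. Any family $\mathcal F'$ containing all the labelled sequences has rank at least $\operatorname{rk}\mathcal F$.*

**Proof.** We may assume that $\mathcal F'$ is well-founded and consists of prefixes of the labelled sequences. Map $u$ to the maximum of $\operatorname{rk}\mathcal F'_{u'}$ over its finitely many labelled versions $u'\in\mathcal F'$. This value strictly decreases when $u$ is extended. ∎

**Lemma 7.** *Let $\mathcal F$ be hereditary, of rank at least $\omega^{\omega^k}$, and colour its two-letter members with finitely many colours. Let $\mathcal F^e$ consist of the members all of whose two-letter subsequences have colour $e$. Then some $\mathcal F^e$ has rank at least $\omega^{\omega^k}$.*

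**Proof.** By iteration it suffices to treat two colours, and we may assume that $\mathcal F^1$ and $\mathcal F^2$ are well-founded. For hereditary $\mathcal G\subseteq\mathcal F$ of positive rank, let $\eta_e(\mathcal G)$ be the leading exponent in the Cantor normal form of $\operatorname{rk}\mathcal G^e$. We show by induction on $\xi$ that
$$\operatorname{rk}\mathcal G\ge\omega^\xi\quad\text{implies}\quad\eta_1(\mathcal G)\oplus\eta_2(\mathcal G)\ge\xi.$$
The lemma follows with $\xi=\omega^k$. The zero and limit cases are immediate.

For the successor case, suppose that $\operatorname{rk}\mathcal G\ge\omega^{\xi+1}$ but $\eta_1(\mathcal G)\oplus\eta_2(\mathcal G)=\xi$. Call $W\subseteq\mathcal G$ *large* if its closure ${\downarrow}W$ under subsequences has rank at least $\omega^\xi$. By the induction hypothesis and strict monotonicity of $\oplus$,
$$\eta_e({\downarrow}W)=\eta_e(\mathcal G)\quad\text{for all large $W$ and both colours $e$.}\tag{1}$$

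Large sets satisfy a pigeonhole principle. If the letters of each member of a large set are labelled from a fixed finite set, then for some label the nonempty subsequences carrying only that label form a large set. Indeed, the family of all labelled subsequences has rank at least $\omega^\xi$ by Lemma 6. If the principle failed, we could map each labelled subsequence to the natural sum of the residual ranks of its single-label parts. This map would be strictly decreasing with values below $\omega^\xi$, which is impossible.

A *$0$-stack* is trivial. An *$(n+1)$-stack* in $\mathcal H$ is a large set $W\subseteq\mathcal H$ with an $n$-stack in $\mathcal H_u$ attached to each $u\in W$. A branch of an $n$-stack thus consists of $n$ sequences, its *levels*, whose concatenation is in $\mathcal H$.

We claim that, for any finite colouring of letters, every hereditary $\mathcal H\subseteq\mathcal G$ of rank at least $\omega^\xi\cdot n$ has a *uniform* $n$-stack. This means that, across all branches, the colour of a letter depends only on its level number, and the colour of a pair from different levels depends only on the two level numbers.

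For the step from $n$ to $n+1$, the set $W=\{u\in\mathcal H\mid\operatorname{rk}\mathcal H_u\ge\omega^\xi\cdot n\}$ is large. For $u\in W$, refine the colour of each letter $b$ of $\mathcal H_u$ by the colours of all pairs $ab$ with $a$ in $u$, and take a uniform $n$-stack in $\mathcal H_u$. Label each $a$ in $u$ by its own colour, its pair colours towards the $n$ levels, and the original letter and pair colours of those levels. These labels come from a finite set independent of $u$. Apply the pigeonhole principle, and attach to each resulting subsequence the stack of a sequence $u$ from which it came. This proves the claim.

Now fix $m$, and take a uniform $n$-stack in $\mathcal G$ with $n$ sufficiently large. By the finite Ramsey theorem, some $m$ levels have the same pair colour $e$ between any two of them. By (1), each of these levels supplies a family of $e$-homogeneous subsequences of rank at least $\omega^{\eta_e(\mathcal G)}$. Concatenating them along branches gives $\operatorname{rk}\mathcal G^e\ge\omega^{\eta_e(\mathcal G)}\cdot m$. One colour occurs for infinitely many $m$, contrary to the definition of $\eta_e(\mathcal G)$. ∎

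## D Proofs for Section 4.3

**Proof of Lemma 2.** If $P_Q$ is local, obtain $Q'$ by adding $\mathit{Mark}(x,t)\land P_Q(x,t)\to G(t)$, with $\mathit{Mark}$ a fresh EDB predicate and $G$ the new output. Deleting marks maps pending histories of $Q'$ to pending histories of $Q$, so $\delta(Q')\le\delta(Q)$.

Conversely, assume that $Q'$ is live. A $\tau$-pending history of $Q$ becomes pending for $Q'$ after adding $\mathit{Mark}(o,\tau)$ for some object $o$. Assign to it the largest residual rank in $\mathcal P_\tau(Q')$ obtainable in this way. The maximum exists because objects outside the history and the program are interchangeable. It strictly decreases as the history grows, so $\delta(Q)\le\delta(Q')$.

Next, instantiate every subset of the object variables of each rule by constants of the program, in all possible ways. Replace each atom $P(o,\cdot)$ with constant $o$ by a global atom $P_o(\cdot)$. Infinitely many other objects remain, so this only renames histories.

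Finally, use auxiliary predicates that shift a predicate by one time step to give all atoms of each original rule the time term $t$. For each object variable not in the head, replace the atoms containing it by a fresh global atom defined by their conjunction. These steps preserve answers. ∎

**Proof of Lemma 3.** Let $S$ contain $\langle\Gamma\Gamma\dots\rangle$ and, for each distinct trace $\langle\pi_{y_1}\pi_{y_2}\dots\rangle$ of a regular route, one object with that trace. If such a trace has a fact in the first $n$ segments, then $\ell<n$ in Definition 4. The trace is then determined by the parts of $\pi_{y_1},\dots,\pi_{y_{n+4}}$ in $[0,j)$. There are finitely many possibilities, so $S$ is a stream.

Since $G(\tau)\notin\Gamma$, a blocking frame has at least one regular route. For every route, $\langle\kappa_{y_1}\kappa_{y_2}\dots\rangle$ is a path with global part $\langle NN\dots\rangle$. Choosing one such path per object gives a model of $\Pi\cup S$ that omits $G(\tau)$.

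Let $S_n$ be the part of $S$ before time $i+n(j-i)$. Let $Z$ consist of the global facts $g$ such that, for every $n$, all of $\langle\{g\}^n\rangle$ follows from $\Pi$, $S_n$ and some update. Clearly $\Gamma\subseteq Z$.

The trace $\langle\pi_{y_1}\dots\pi_{y_n}\rangle$ of a regular route is realised by an object of $S$, using $S_n$ and an update. Finite unions of updates are updates. A sweep $(A,B,C)$ leads from $\langle A^n\rangle$ to $\langle C^n\rangle$ in finitely many $\to_n$ steps, so $A\subseteq Z$ implies $C\subseteq Z$. Hence $G(\tau)\in Z$, and every $S_n$ is $\tau$-pending. ∎

**Proof of Lemma 4.** The monadic second-order theory of $(\mathbb Z,<,0)$ is decidable, by interpretation in that of $(\mathbb N,<)$ (Büchi 1962). Frames and tokens are definable tuples of numbers and sets. The closure is definable once sweeps are, so it remains to define sweeps effectively. We treat forward sweeps; backward ones are handled in the same way.

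A triple $(A,B,C)$ is a forward sweep exactly when the following holds for all $B\subseteq Y_1\subseteq C$ and $A\subseteq Y_2\subseteq B$.

> $(*)$ Let $Y$ and $Y'$ be the gluings of the same finite window of $\dots CY_1Y_2A\dots$ and $\dots CCBA\dots$. If $Y\ne Y'$, then some fact of $Y'\setminus Y$ follows from $Y$ and a regular route.

Consider the intervals $(-\infty,i)$, $[i,j)$ and $[j,\infty)$. For a global fact $g$, the *$g$-profile* of a token $x$ records:

- the letters $\kappa_x(i)$ and $\kappa_x(j)$, and whether $x$ is blank before $j$;
- for each interval and each $E\in\{A,C,Y_1,Y_2\}$, the possible tuples of endpoint letters of partial paths that span the closed interval and contain $\pi_x\cup E$ on the interval;
- the same information for those partial paths that omit $g$.

The *summary* of $g$ records its interval, its membership in $A,B,C,Y_1,Y_2$, and the set of $g$-profiles of all tokens. There are finitely many summaries, and each is effectively definable.

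View windows as words over four symbols. Given the summary of $g$, a finite automaton recognises the windows in which a copy of $g$ belongs to $Y'\setminus Y$.

Another automaton recognises those in which such a copy also follows from $Y$ and a regular route. It guesses the profiles of the route, and checks by a subset construction that no path omits the copy. Being a prefix of the profile sequence of a regular route is a finite-state condition, since equal profiles can be realised by equal tokens.

Thus $(*)$ is an inclusion between regular languages that are computable from the set of summaries that occur. It is therefore a computable Boolean combination of definable conditions. ∎

**Boundary types.** For a trace $w$, define two sets of letters:

- $\mathrm{Left}(w,c)$ contains the last letters of partial paths on $(-\infty,c]$ that contain $w$ before $c$;
- $\mathrm{Right}(w,c)$ contains the first letters of partial paths on $[c,\infty)$ that contain $w$ from $c$ onwards.

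Let $c<c'$, and fix the part of $w$ in $[c,c')$. Then $\mathrm{Left}(w,c')$ is a monotone function of $\mathrm{Left}(w,c)$, and $\mathrm{Right}(w,c)$ is a monotone function of $\mathrm{Right}(w,c')$. Entailment of a fact in $[c,c')$ depends only on $\mathrm{Left}(w,c)$ and $\mathrm{Right}(w,c')$, and is preserved when they shrink. The same holds for half-infinite intervals, which have one boundary.

A *type* is a pair $(a,K)$ of a letter and a set of letters. Put $(a,K)\le(a',K')$ if $a=a'$ and $K'\subseteq K$. Let $h$ be the number of types.

**Proof of Lemma 5.** Choose $M$ such that every colouring of the pairs of an $M$-element set with $2^h$ colours has a homogeneous subset of size $2h+2$. Fix $\tau$ with $\operatorname{rk}\mathcal P_\tau(Q)\ge\omega^{\omega^{M+2}}$.

*Step 1: states.* For each $\tau$-pending history $(D,T)$, choose an update $U$ such that $\Pi\cup D\cup U$ entails $G(\tau)$. Let $\Gamma$ be the global part of $D\cup U$, and $N$ that of the least model of $\Pi\cup D$. This defines a scenario. Each object gives an *actual* token, consisting of its facts in $D\cup U$ and its trace in that model.

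Since rules have at most one object variable, a derivation yields global facts $g_1,\dots,g_z=G(\tau)$ with the following property. Writing $E_s=\Gamma\cup\{g_1,\dots,g_s\}$, each $g_{s+1}$ has a *witness*, that is, an actual token $x$ with $\pi_x\cup E_s\models g_{s+1}$. We call $0,\dots,z$ *stages* and the times in $[\tau,T]$ *cuts*.

For any token $x$, actual or not, put
$$L_x(c,s)=\big(\kappa_x(c),\mathrm{Left}(\pi_x\cup E_s,c)\big),\qquad R_x(c,s)=\big(\kappa_x(c),\mathrm{Right}(\pi_x\cup E_s,c)\big).$$
For cuts $b\le c$, let $F(b,c,s)$ be the downward closure of the types $L_x(c,s)$ of all tokens blank before $b$. Let $R(c,s)$ be the downward closure of the types $R_x(c,s)$ of all tokens. All these quantities are nondecreasing in $s$, and $F$ is nonincreasing in $b$.

For cuts $b<b'<c<c'$, we also have
$$F(b,c,s)=F(b',c,s)\quad\text{implies}\quad F(b,c',s)=F(b',c',s).\tag{2}$$
Indeed, given $x$ blank before $b$, take $y$ blank before $b'$ with $L_y(c,s)\ge L_x(c,s)$. Following $y$ before $c$ and $x$ from $c$ onwards gives a token blank before $b'$ whose left type at $c'$ is at least $L_x(c',s)$.

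For cuts $p<b<c$, define the *state*
$$\varphi_p(b,c,s)=\Big(\big(L_x(c,s),R_x(c,s)\big)_{x\in X_p},\ F(b,c,s),\ F(c,c,s),\ R(c,s)\Big),$$
where $X_p$ lists the actual tokens of the objects occurring in $D$ before $p$, indexed by those objects.

Let $\sigma(b,c,\lambda)$ be the least $s$ with $\lambda\in F(b,c,s)$, or $z$ if there is none. The *colour* $\chi_p(b,c)$ consists of

- the set $\{\varphi_p(b,c,s)\mid 0\le s\le z\}$; and
- the states $\varphi_p(b,c,\sigma(b',c',\lambda))$, indexed by the cuts $b'<c'\le p$ and the types $\lambda$.

Colours $\chi_p(b,c)$ range over a finite set determined by the history up to $p$.

*Step 2: a ladder of cuts.* In each nonempty member of $\mathcal P_\tau(Q)$, label the letter at time $c$ by all $\chi_p(b,c)$ with $p<b<c$, computed for the last history of that member. By Lemma 6, the labelled subsequences form a hereditary family of rank at least $\omega^{\omega^{M+2}}$.

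A hereditary family of rank at least $\omega^{\omega^{k+1}}$ has a first letter whose residual family has rank at least $\omega^{\omega^k}$. Choose such a letter, say at time $p$. Apply Lemma 7 to the residual family with the colouring $\chi_p$, which can be read from the labels, and continue in the homogeneous subfamily.

After $M+2$ rounds, the chosen letters form a subsequence of a single labelled sequence. We thus obtain one history, with the data of Step 1, and a *ladder* of $M+2$ cuts. For each ladder cut $p$, the colour $\chi_p$ is constant on pairs of later ladder cuts. Let $i<j$ be the last two ladder cuts. They define a frame.

Given ladder cuts $p<q<i$, put
$$\mathrm{in}(s)=\varphi_p(q,i,s),\qquad \mathrm{out}(s)=\varphi_p(i,j,s).$$
Both maps are nondecreasing. Since $\chi_p(q,i)=\chi_p(i,j)$, they have the same range, a finite chain. Number this chain consecutively, so that each map increases by at most one per stage.

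Call $s$ *balanced* for $(p,q)$ if $\mathrm{in}(s)=\mathrm{out}(s)$, and *good* if $F(p,i,s)=F(q,i,s)$. Stages $0$ and $z$ are balanced. By the second component of the colour, so is every $\sigma(b',c',\lambda)$ with $b'<c'\le p$.

*Step 3: choosing the boundary.*

**Claim 1.** *For every $s_0<z$ there are ladder cuts $p<q<i$ and a balanced stage $s'>s_0$ such that all stages in $[s_0,s')$ are good.*

By the choice of $M$, there are ladder cuts $p_1<q_1<\dots<p_{h+1}<q_{h+1}<i$ on whose pairs $F(\cdot,\cdot,s_0)$ is constant. If all stages from $s_0$ onwards are good for some $(p_a,q_a)$, take $s'=z$.

Otherwise, let $v_a\ge s_0$ be the first stage that is not good for $(p_a,q_a)$, and choose $\lambda_a\in F(p_a,i,v_a)\setminus F(q_a,i,v_a)$. There are $a<a'$ with $\lambda_a=\lambda_{a'}$. This type belongs to $F(p_{a'},i,v_{a'})\subseteq F(q_a,i,v_{a'})$ but not to $F(q_a,i,v_a)$. Hence $v_a<v_{a'}$.

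Put $c=p_{a'}$. By (2),
$$F(p_a,c,v_a)\supsetneq F(q_a,c,v_a)\supseteq F(q_a,c,s_0)=F(p_a,c,s_0).$$
So some $s'=\sigma(p_a,c,\lambda)$ lies in $(s_0,v_a]$. It is balanced for $(p_{a'},q_{a'})$, and $s'<v_{a'}$. This proves the claim.

*Step 4: replaying the derivation.* Fix ladder cuts $p<q<i$. An infinite sequence of stages $m=m_1m_2\dots$ is *consistent* if $\mathrm{out}(m_k)=\mathrm{in}(m_{k+1})$ for all $k$.

**Claim 2.** *Let $m$ be consistent and constant from index $e$ onwards. Let $k\le n$, and let $m_k<z$ be good. If $g_{m_k+1}$ has a copy in the $k$-th of $n$ segments, then this copy follows from $\langle E_{m_1}\dots E_{m_n}\rangle\cup\langle\pi_{y_1}\dots\pi_{y_n}\rangle$ for some route $y$. Moreover, either $y$ is constant, or its tokens of index at most $k-2$ are blank before $j$ and it has period $h!$ from index $\max(e,k+1)+h$ onwards.*

Let $y_k=x$ be the witness of $g_{m_k+1}$. It suffices to choose the other tokens so that
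$$L_{y_{l-1}}(j,m_{l-1})\ge L_{y_l}(i,m_l)\quad(1<l\le k),\qquad R_{y_{l+1}}(i,m_{l+1})\ge R_{y_l}(j,m_l)\quad(l\ge k).$$
These inequalities make $y$ a route. By induction from the two ends, they also ensure that the boundary sets of the glued trace at segment $k$ are contained in those of $\pi_x\cup E_{m_k}$. The entailment is therefore preserved.

If $x\in X_p$, the constant route satisfies the inequalities by consistency. Otherwise $x$ is blank before $p$. For $k>1$, goodness and consistency give
$$L_x(i,m_k)\in F(p,i,m_k)=F(q,i,m_k)=F(i,j,m_{k-1}).$$
So we can choose $y_{k-1}$ blank before $i$. The equalities $F(i,i,m_l)=F(j,j,m_{l-1})$ then let us choose $y_{k-2},\dots,y_1$ blank before $j$.

To the right, the equalities $R(j,m_l)=R(i,m_{l+1})$ let us choose $y_{l+1}$ as a function of $R_{y_l}(j,m_l)$ and $m_{l+1}$. Once $m$ is constant, this iterates a map on at most $h$ types, which gives the periodicity. This proves the claim.

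**Claim 3.** *Let $m\le m'$ be consistent sequences that differ in finitely many entries. Then $m'$ can be reached from $m$ through consistent sequences, by steps that each increase some entries by one.*

Let $I=\{k\mid m_k<m'_k\}$ be nonempty. From $k\in I$, draw an edge to $k+1$ if $\mathrm{out}(m_k+1)>\mathrm{out}(m_k)$. Draw an edge to $k-1$ if $k>1$ and $\mathrm{in}(m_k+1)>\mathrm{in}(m_k)$. By consistency of $m$ and $m'$, all edges stay in $I$.

A strongly connected component with no outgoing edge is an interval whose neighbouring indices are joined in both directions. Increase its entries by one. At each inner boundary both states increase by one, and at the outer boundaries nothing changes. Consistency is preserved, and the claim follows by repetition.

*Step 5: sweeps.* Let $r$ be a multiple of $h!$ that exceeds both $h$ and $z$. Consider the frame with scenario
$$\big(\tau,\ T+(r-1)(j-i),\ \langle\Gamma^r\rangle,\ \langle N^r\rangle\big)$$
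and times $i$ and $i+r(j-i)$. Its segments are *blocks* of $r$ original segments, and gluing a route block by block gives a route of the new frame. We show that the new frame is blocking.

Its closure contains $\langle E_0^r\rangle$, and $G(\tau)\in\langle E_z^r\rangle$. So it suffices to find, for each $s_0<z$, a sweep from $A=\langle E_{s_0}^r\rangle$ to $C=\langle E_{s'}^r\rangle$ with $s'>s_0$. Take $p,q$ from Claim 1, and let $s\le s_0<s'$ be consecutive balanced stages. All stages in $[s_0,s')$ are good.

We first check regularity. Suppose that, in Claim 2, segment $k$ lies in block $K$ and $m$ is constant after block $K+1$. Then the route is constant, or else its blocks up to $K-2$ are blank and its blocks from $K+3$ onwards are equal. In both cases it is regular in the new frame.

If $s'=s+1$, then $s=s_0$. Claim 2, applied to the constant sequence $s$, shows that every fact of $\langle C^n\rangle\setminus\langle A^n\rangle$ follows from $\langle A^n\rangle$ and a regular route. Hence $(A,A,C)$ is a sweep.

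Otherwise, $\mathrm{in}-\mathrm{out}$ has constant sign strictly between $s$ and $s'$, since it is nonzero there and changes by at most one per stage. Suppose that it is positive. Then $\mathrm{in}(s'-1)=\mathrm{out}(s')$. Let $\mu_1=s'$, and let $\mu_{l+1}$ be the least stage in $[s,s']$ with $\mathrm{in}(\mu_{l+1})=\mathrm{out}(\mu_l)$. This sequence strictly decreases until it reaches $s$, and then stays there. Thus $\mu_r=s$, and
$$\dots s's'\ \mu_1\dots\mu_r\ ss\dots$$
is consistent.

Moving the block $\mu_1\dots\mu_r$ one block to the right increases this sequence within two adjacent blocks. Restrict to positive indices and interpolate by Claim 3. Represent each stage $v$ by the set $E_{\max(v,s_0)}$.

Increasing an entry below $s_0$ then adds no fact. Any other entry that is increased is good, so Claim 2 derives the added fact, if there is one. The route is regular, because all intermediate sequences are constant after the two blocks. Hence, with
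$$B=\langle E_{\max(\mu_1,s_0)}\dots E_{\max(\mu_r,s_0)}\rangle,$$
the triple $(A,B,C)$ is a forward sweep.

If the sign is negative, exchange $\mathrm{in}$ and $\mathrm{out}$ in the definition of $\mu$. Then $\dots ss\,\mu_r\dots\mu_1\,s's'\dots$ is consistent. Moving its middle block to the left gives a backward sweep by the same argument. ∎

**Proof of Theorem 3.** Apply Lemma 2. By Lemmas 3 and 5, $Q$ is live exactly when it has no blocking frame, and in that case $\delta(Q)\le\omega^{\omega^{M+2}}$. Lemma 4 gives decidability, and Theorem 2 gives cofinality. ∎

**Proof of Proposition 1.** The rule $A(t+d)\to G(t)$ has ordinal delay $d$.

Conversely, apply Lemma 2, and let $(D,T)$ be $\tau$-pending with $T-\tau\ge h$. Choose an update $U$ such that $w=D\cup U$ entails $G(\tau)$, and let $N$ be the least model of $\Pi\cup D$. Two times $i<j$ in $[\tau,T]$ have the same type $(N(c),\mathrm{Right}(w,c))$.

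The stream $\langle ww\dots\rangle$ has the model $\langle NN\dots\rangle$, which omits $G(\tau)$. On the other hand, $\mathrm{Right}(\langle w^n\rangle,j)=\mathrm{Right}(w,j)$ for every $n$, so $\langle w^n\rangle\models G(\tau)$. Thus $\tau$ never becomes definitive on this stream. A live propositional query therefore has delay at most $h$. ∎
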